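# When Is Exploration Inherently Sequential? Deployment Complexity under Bellman Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear MDP with dimension $d$ and horizon $H$ can be learned from about $H$ policy deployments, because one randomized policy can explore all directions at once. We show that this fails under the standard assumptions of value-function approximation. For a Bellman-complete class of $d$-dimensional linear functions, every algorithm with polynomial batch size needs $\tilde\Omega(dH)$ deployments in the worst case, even if it may deploy arbitrary stochastic, history-dependent policies. The bound holds with two actions, a fixed initial state, known rewards, and linear $Q^*$ and $V^*$. Deterministic policies attain it up to logarithms. We then show that if completeness holds for every parameter in $\mathbb R^d$, then $H-1$ deployments suffice, for any number of actions and with no reachability assumption. This determines the deployment complexity of both settings up to logarithmic factors.

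## 1 Introduction

Replacing the policy of a clinical, educational or commercial system takes review and engineering time, whereas a running policy produces data cheaply. The cost of reinforcement learning (RL) in such a system is governed by the number of deployments. That number also measures how far exploration can be parallelized.

Huang et al. (2022) formalized this cost and studied it in linear MDPs. They found that deterministic policies need $\Theta(dH)$ deployments, while arbitrary policies need only $\tilde\Theta(H)$, under a reachability condition that Zhang et al. (2025) later removed. They suggested that their approach should extend to general function approximation. However, the algorithms known for Bellman-complete classes or low Bellman rank still use about $dH$ deployments, and no lower bound has explained why. We therefore ask:

> *Q1: Do the standard conditions for sample-efficient RL allow a number of deployments that is independent of the dimension?*
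>
> *Q2: How far beyond linear MDPs do $H$ deployments suffice?*

We study both questions under one assumption: the linear functions with parameters in a known set $\Theta\subseteq\mathbb R^d$ are closed under Bellman backups.

Our main contribution, in Section 3, is a negative answer to Q1. There are bounded sets $\Theta$ for which $\tilde\Omega(dH)$ deployments are necessary, whatever policies are deployed. The hard instances have low Bellman rank and low Bellman eluder dimension, and they form a bilinear class, so the bound applies to each of these frameworks.

Our second contribution, in Section 4, addresses Q2. The case $\Theta=\mathbb R^d$ is known as linear Bellman completeness and strictly generalizes linear MDPs. For this case we reduce the number of deployments from $\tilde O(dH)$ to $H-1$.

| Setting (arbitrary policies, polynomial batches) | Previous lower bound | Previous upper bound | This paper |
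|---|---|---|---|
| Linear MDP | $\tilde\Omega(H)$ | $H$ | |
| Complete, $\Theta=\mathbb R^d$ | $\tilde\Omega(H)$ | $\tilde O(dH)$ | upper bound $H-1$ |
| Complete, bounded $\Theta$ | $\tilde\Omega(H)$ | $\tilde O(dH)$ | lower bound $\tilde\Omega(dH)$ |
| Bellman rank $d$, or linear $Q^*/V^*$ | $\tilde\Omega(H)$ | $\tilde O(dH)$ | lower bound $\tilde\Omega(dH)$ |

### 1.1 Closely Related Works

**Upper bounds.** For linear MDPs, $H$ deployments are achieved by Huang et al. (2022), Qiao and Wang (2023) and Zhang et al. (2025). These methods use the fact that every function of the next state has a linear expectation. In more general settings, OLIVE (Jiang et al., 2017; Jin et al., 2021) and BiLin-UCB (Du et al., 2021) use $\tilde O(dH)$ rounds. Qiao et al. (2023) and Xiong et al. (2023) obtain $\tilde O(dH)$ policy switches together with low regret. Fan (2026) gives a polynomial-time, highly adaptive algorithm under linear Bellman completeness.

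**Lower bounds.** Earlier $\tilde\Omega(dH)$ bounds either restrict the learner to deterministic policies (Huang et al., 2022; Qiao et al., 2023) or let an adversary choose the initial states (Zhao et al., 2023). Johnson et al. (2024) prove that $\Omega(\log\log d)$ batches are needed in a discounted query model with infinitely many actions. To our knowledge, no lower bound growing with $d$ was known for arbitrary policies in a sample-efficient episodic class with a fixed initial state.

**Techniques.** Our construction borrows geometric decay of the signal from Weisz et al. (2021). It borrows products of low-degree polynomials in Hamming distances from Weisz et al. (2022) and Kane et al. (2023). Those papers prove outright statistical or computational hardness, whereas our class is learnable and must release its secret slowly. For that we use the bisection protocol of refereed delegation (Canetti et al., 2011), with a progress argument in the style of Nemirovski (1994). Our algorithm uses the layer-by-layer plan of Huang et al. (2022). It also uses Gaussian-perturbed greedy policies and bounded differences of support functions, both from Golowich and Moitra (2024).

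## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_A^2=x^\top Ax$. The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide polylogarithmic factors in $d,H,N,1/\epsilon,1/\delta$.

### 2.1 Episodic Reinforcement Learning

An MDP has disjoint layers of states $\mathcal S_1,\dots,\mathcal S_H$, an action set $\mathcal A$, an unknown transition kernel $P$ and a known reward $r(s,a)\in[0,1]$. The state and action sets are finite, and no bound depends on their sizes. The initial state $s_1$ is fixed. We write $J(\pi)$ for the expected return, $J^*$ for its maximum, and $Q^*,V^*$ for the optimal value functions.

### 2.2 Bellman-Complete Linear Classes

The learner knows a feature map $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|\le1$ and a nonempty set $\Theta\subseteq\mathbb R^d$. A function on a layer is *linear* if it has the form $\phi^\top w$ there. Put $M_s(\theta)=\max_a\phi(s,a)^\top\theta$, with $M_s=0$ after layer $H$.

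**Assumption A ($\Theta$-completeness).** For every $h\in[H]$ and $\theta\in\Theta$ there is $\theta'\in\Theta$ such that
$$\phi(s,a)^\top\theta'=r(s,a)+\mathbb E[M_{s'}(\theta)\mid s,a]\qquad\text{for all }(s,a)\in\mathcal S_h\times\mathcal A.$$

This is the usual Bellman completeness assumption for the class $\{\phi^\top\theta:\theta\in\Theta\}$. It implies that $Q^*$ belongs to the class on each layer. We call $\Theta$ *bounded* if it is compact and every $\theta\in\Theta$ satisfies $\|\theta\|\le H\sqrt d$ and $0\le\phi^\top\theta\le H$. Every linear MDP satisfies Assumption A with $\Theta=\mathbb R^d$.

### 2.3 Deployment Complexity

We use the protocol of Huang et al. (2022). The batch size $N$ is fixed in advance. In each of $K$ deployments, the learner chooses a policy based on all earlier data and receives $N$ independent trajectories from it. Policies may be stochastic and may depend on the history of the current episode. Finally the learner outputs a policy $\hat\pi$, which is *$\epsilon$-optimal* if $J(\hat\pi)\ge J^*-\epsilon$.

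The deployment complexity of a class is the least $K$ for which an $\epsilon$-optimal output can be guaranteed with probability $1-\delta$ and $N=\mathrm{poly}(d,H,1/\epsilon,\log(1/\delta))$.

## 3 Lower Bound for Deployment Complexity

The following theorem is proved in Appendix A.

**Theorem 3.1 (Lower bound for arbitrary policies).** Let $L=\lceil\log_2(32dHN)\rceil$, and suppose that $d\ge2^8L^{12}$ and $H\ge2^6L^5$. There are a bounded set $\Theta$ with $|\Theta|\le2^d$ and a family of two-action MDPs, differing only in their transitions, with the following properties.

1. Every member satisfies Assumption A. Moreover, there is a common map $\psi$ with $\|\psi(s)\|\le1$ and $M_s(\theta)=\psi(s)^\top\theta$ for all $s$ and all $\theta\in\Theta$.
2. For every algorithm that uses
$$K<\frac{dH}{2^{14}L^{17}}$$
deployments of $N$ trajectories, there is a member on which its output is $\frac12$-optimal with probability at most $\frac14$. On that member, with probability at least $\frac78$, every collected trajectory has return $J^*-1$.

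For polynomial $N$, the hypotheses only require each of $d$ and $H$ to be at least polylogarithmic in the other. The theorem also covers much larger batches. For example, if $H=d$ and $\eta\in(0,1]$ is fixed, then learning in $d^{2-\eta}$ deployments requires $N\ge\exp(d^{\Omega(\eta)})$.

The instance is a guessing game over a chain of $m=\tilde\Theta(d)$ short secret keys. Optimal play requires the last key. A referee discloses a key only if the learner has guessed it or has just been shown its predecessor. A deployment therefore advances along the chain by only polylogarithmically many keys. The work lies in giving this game linear values, and there are three obstacles.

- A linear payoff would reveal the secret through regression. We make mistakes shrink the payoff geometrically until it is invisible, while keeping its degree in the secret at most four.
- The Bellman equation must also hold for false secrets. We let the learner dispute any disclosed bit. Disputing is optimal under a contradicted secret and worthless under the true one.
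- The dimension must be nearly linear in $m$. The referee locates a gap in the learner's knowledge by binary search. Payoffs then depend nonlinearly on only $O(\log m)$ keys, drawn from one of $m$ fixed sets.

Playing $\tilde\Theta(H)$ such games in succession gives the factor $H$.

**Other structural conditions.** Under Assumption A all Bellman residuals are linear in $\phi$. The instances therefore have Q-type Bellman rank at most $d$ and Bellman eluder dimension $\tilde O(d)$ (Jin et al., 2021). By part 1 they are also linear $Q^*/V^*$ models, a basic example of bilinear classes (Du et al., 2021). Remark A.3 covers the original Bellman rank.

**Adaptive switching.** Choosing the switching times from the data does not help.

**Corollary 3.2 (Switching cost).** Let $d,H,N,K$ be as in Theorem 3.1. An algorithm that plays $N$ episodes and changes its possibly stochastic policy at most $K-1$ times has expected regret at least $7N/8$ on some member of the family.

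*Proof.* Whenever the algorithm selects a policy, deploy it for $N$ trajectories and hand these over one at a time until it switches. This takes at most $K$ deployments, so the last assertion of Theorem 3.1 applies. ∎

## 4 Optimal Deployment Efficiency

### 4.1 Bounded Parameter Sets with Deterministic Policies

Theorem 3.1 is matched by OLIVE. The following guarantee is essentially known (Jiang et al., 2017; Jin et al., 2021), and Appendix B gives a short proof in our setting.

**Proposition 4.1.** Let Assumption A hold with bounded $\Theta$, and let $\epsilon,\delta\in(0,1)$. Then $O(dH\log(2dH/\epsilon))$ deployments of deterministic policies, with $N=\tilde O(d^2H^5/\epsilon^2)$, yield an $\epsilon$-optimal policy with probability $1-\delta$.

The deployment complexity is thus $\tilde\Theta(dH)$. In contrast to linear MDPs, randomization saves at most polylogarithmic factors.

### 4.2 Linear Bellman Completeness with Arbitrary Policies

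Now let $\Theta=\mathbb R^d$. The usual way to design a deployment is to predict feature covariances from earlier data. That is unavailable here, because products of features need not have linear backups. We instead perturb greedy policies strongly in the directions that the next deployment might fail to cover.

Each layer $h$ has a matrix $\Lambda_h\succ0$. Let $\gamma\sim N(0,I)$ and $\sigma\sim\mathrm{Unif}(0,1)$ be independent, and put $\xi=\Lambda_h^{-1/2}\gamma$. Let $\phi_s(v)$ be the feature of an action maximizing $\phi(s,a)^\top v$, with ties broken in a fixed way.

The *smoothed rule* $\theta$ acts greedily for $\theta+\xi$, using fresh noise. The *base rule* is the smoothed rule $0$. For a sequence $\boldsymbol\theta=(\theta_1,\theta_2,\dots)$, we write $\mathbb E_{\boldsymbol\theta}$ and $J(\boldsymbol\theta)$ for expectation and return under the corresponding smoothed rules. For $s\in\mathcal S_h$, define
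$$\bar\phi_s(\theta)=\mathbb E\,\phi_s(\theta+\xi),\qquad 
Y_s(\theta)=\Lambda_h^{-1/2}\,\mathbb E\big[(\phi_s(\sigma\xi)-\phi_s(\theta+\sigma\xi))\,\gamma^\top\big].$$
We will see that $\operatorname{tr}Y_s(\theta)$ bounds the loss caused by smoothing.

The *probe* of $(\theta_1,\dots,\theta_h)$ follows the smoothed rules through layer $h-1$. At layer $h$ it acts greedily for $\sigma\xi$ or for $\theta_h+\sigma\xi$, each with probability $\frac12$.

The parameters $\tau,\lambda,i_{\max},n$ and the finite net $\mathcal N\subset\mathbb R^d$ are set in Appendix C. Each deployment is split into $Hi_{\max}+1$ folds of $n$ trajectories. The $q$-th estimation step of the whole run uses fitted evaluation (Appendix C.3) on fold $q$ of each deployment made so far.

**Algorithm 1: Layer-by-Layer Exploration with Smoothed Policies**

For $h=1,\dots,H$:

1. Set $\Lambda_h\leftarrow\lambda I$, and let $\Pi_h$ be an empty list.
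2. Repeat at most $i_{\max}$ times:
   - Estimate the matrix $\mathbb E_{\boldsymbol\theta}Y_{s_h}(\theta_h)$ for all $\boldsymbol\theta\in\mathcal N^h$.
   - If every estimated column has norm less than $\tau$, go to step 3.
   - Otherwise, choose $\boldsymbol\theta$ with an estimated column $\hat y$ of norm at least $\tau$. Append its probe, defined with the current $\Lambda_h$, to $\Pi_h$. Then set
$$\Lambda_h\leftarrow\Lambda_h^{1/2}\big(I+\hat y\hat y^\top/\|\hat y\|^2\big)\Lambda_h^{1/2}.$$
3. If $h<H$, deploy the uniform mixture $\mu_h$ of the all-base policy and the probes in $\Pi_1,\dots,\Pi_h$. Each component continues with base rules through layer $h$, and arbitrarily afterwards.

Finally, estimate $J(\boldsymbol\theta)$ for all $\boldsymbol\theta\in\mathcal N^H$ and return a maximizer.

**Theorem 4.2 (Deployment complexity).** Let Assumption A hold with $\Theta=\mathbb R^d$, and let $\epsilon,\delta\in(0,1)$. Algorithm 1 uses $H-1$ deployments of $N=\tilde O(d^{11}H^{15}/\epsilon^4)$ trajectories and returns an $\epsilon$-optimal policy with probability at least $1-\delta$.

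The reward is used only in the final step. A random initial state is handled by prepending one layer, which gives $H$ deployments. The $\tilde\Omega(H)$ bound of Huang et al. (2022), whose instances are tabular, shows that the count is optimal up to logarithms.

**Proof sketch.** We prove the following for each layer in turn.

**Condition 4.3 (Induction condition).** After step 2 at layer $h$,
$$\Lambda_h\preceq3\lambda I+24\tau^{-2}\sum_{\pi\in\Pi_h}\mathbb E_\pi[\phi(s_h,a_h)\phi(s_h,a_h)^\top],\tag{1}$$
$$\mathbb E_{\boldsymbol\theta}\operatorname{tr}Y_{s_h}(\theta_h)\le2d\tau\qquad\text{for all }\boldsymbol\theta\in\mathcal N^h.\tag{2}$$

At every state, a smoothed rule moves the mean feature by a bounded amount in the $\Lambda_h^{-1}$ norm. By (1), the deployment then covers all smoothed policies up to a residual proportional to $\sqrt\lambda$. This residual does not depend on earlier estimation errors, and shrinking $\lambda$ costs only logarithms. Errors therefore do not compound across layers. By (2), some smoothed policy is near-optimal. Appendix C gives the full proof.

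## 5 Conclusion and Future Work

Sample-efficient exploration can be inherently sequential. Bellman-complete linear classes have deployment complexity $\tilde\Theta(dH)$ for general bounded parameter sets, and $\tilde\Theta(H)$ when completeness holds on all of $\mathbb R^d$.

**Convex parameter sets.** Our hard set $\Theta$ is finite, while Algorithm 1 needs completeness in every direction. Bounded convex sets lie between these cases and remain open.

**Efficiency.** Algorithm 1 enumerates a net and does not run in polynomial time. We have not optimized its batch size or the logarithmic factors in Theorem 3.1.

## Appendix A. Proof of the Lower Bound

Set
$$b=T=2L,\quad n=2L^2,\quad H_0=16L^5,\quad D=8L^4,\quad R=\lfloor(H-1)/H_0\rfloor-1.$$
Let $m=2^\ell$ be the largest power of two with $mn^4\le d$. The hypotheses of Theorem 3.1 give
$$\ell+1\le L,\qquad m\ge\frac d{32L^8}\ge D,\qquad R\ge\frac H{32L^5}.\tag{3}$$

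### A.1 A Guessing Game

A referee holds a secret $z^*\in\{\pm1\}^{mb}$, divided into $m$ *keys* of $b$ bits. The letter $z$ denotes an arbitrary candidate secret.

Let $\mathrm{low}(i)$ be the largest power of two dividing $i$. Define sets of keys by
$$S(m)=\{m\},\qquad S(i)=\{i\}\cup S(i+\mathrm{low}(i))\quad(1\le i<m).$$
The value of $\mathrm{low}$ at least doubles at each step of this recursion. Hence $S(i)$ has at most $\ell+1$ keys, and so at most $n$ bits.

On $[0,2n]$, define
$$g(x)=\tfrac12\Big(1+\big(1-\tfrac x{2n}\big)^2\Big).$$
This function is positive and decreasing, with $g(0)=1$ and $g(n)=5/8$. It is also log-convex. Indeed, with $t=1-\frac{x}{2n}$ we have $(\log g)'=-t/(n(1+t^2))$, and $t/(1+t^2)$ increases on $[0,1]$.

The game maintains the following quantities, all determined by the public transcript:

- a set of *pending* bits $e$, initially empty, each with a claimed value $w_e$;
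- a counter $u$, initially $0$, and a scale $c$, initially $1$;
- a function $\mathrm{pen}(z)$, initially $0$.

Let $\mathrm{err}(z)$ be the number of pending bits with $w_e\ne z_e$. Except where stated otherwise, the current *value* is the function
$$v(z)=c\,g(u+\mathrm{err}(z))-\mathrm{pen}(z).\tag{4}$$
There are three procedures. Each processes bits in a fixed order, with one binary decision per bit.

**Claim($i$).** For each bit $e$ of key $i$, the learner chooses $w_e$, and $e$ becomes pending.

**Open($i$).** For each bit $e$ of key $i$, the referee announces $\beta=z_e^*$, and the learner accepts or disputes.

- On acceptance, $e$ ceases to be pending, $u$ increases by $\mathbf 1[\beta\ne w_e]$, and the function $\mathbf 1[z_e\ne\beta]$ is added to $\mathrm{pen}$.
- A *dispute* ends the game, with value $c\,g(u+\mathrm{err}(z))\,\mathbf 1[z_e\ne\beta]-\mathrm{pen}(z)$.

**Renew.** For each pending bit $e$, the learner chooses a new claim $w'_e$. During this procedure the value is
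$$v(z)=c\,g(X)\,g(Y)-\mathrm{pen}(z),\tag{5}$$
where, counting pending bits only,
$$X=u+\#\{e\text{ renewed}:w'_e\ne w_e\}+\#\{e\text{ not yet renewed}:z_e\ne w_e\},$$
$$Y=\#\{e\text{ renewed}:z_e\ne w'_e\}.$$
At the end $X$ no longer depends on $z$, and we set $c\leftarrow c\,g(X)$, $u\leftarrow0$ and $w\leftarrow w'$. Formulas (4) and (5) agree at both ends of the procedure.

**Order of play.** Set $(p,i)=(0,m)$ and run Claim($m$). Then repeat the following.

1. *Test.* The referee announces whether the claim on key $i$ is exactly right.
2. If it is wrong and $i>p+1$, then *descend*: set $i\leftarrow(p+i)/2$, run Claim($i$), and return to step 1.
3. Otherwise run Open($i$). If $i=m$, the game ends by *completion*. If not, set $(p,i)\leftarrow(i,i+\mathrm{low}(i))$.
4. If $u\ge n$, run Renew. If this was the $T$-th renewal, the game ends by *timeout*.

**Lemma A.1 (Bookkeeping).** Every play has the following properties.

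(a) At each test, $i-p$ is a power of two dividing $p$, and the pending bits are those of $S(i)$. Moreover, $u<n$, and all keys opened so far have index at most $p$.

(b) At all times the pending bits lie in a single set $S(i')$, and all arguments of $g$ lie in $[0,2n]$.

(c) At most $D/2$ keys are opened, and fewer than $H_0$ decisions are made.

*Proof.* (a) Use induction on the tests. A descent replaces $i$ by $i'=p+(i-p)/2$. Since $i-p$ divides $p$, we have $\mathrm{low}(i')=(i-p)/2$, and so $S(i')=\{i'\}\cup S(i)$. An opening removes key $i$ and leaves $S(i+\mathrm{low}(i))$. The new gap $\mathrm{low}(i)$ divides the new left endpoint $i$. Step 4 restores $u<n$.

(b) The first assertion follows from (a). At tests and during Claim, the sum of $u$ and the number of pending bits is less than $2n$. Open does not increase this sum, and the sum bounds every argument of $g$.

(c) Consider a descent from the gap $\Delta=i-p$. If the new claim is wrong, the next test fails with gap $\Delta/2$. If it is right, its key is opened without changing $u$. Unless the game ends, play then returns to the old claim, and that test fails with gap $\Delta/2$. A failed test with gap $1$ opens a wrongly claimed key, which increases $u$ or ends the game.

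So at most $\ell$ descents occur while the pair (number of renewals, $u$) stays fixed. This pair is lexicographically nondecreasing and takes at most $Tn$ values at tests. Hence Claim is called at most $Tn\ell+1\le D/2$ times, and Open no more often. The number of decisions is at most
$$2b(Tn\ell+1)+Tn=16L^4\ell+4L+4L^3<H_0.\qquad∎$$

After the game ends, append idle decisions that leave the value unchanged, so that there are exactly $H_0$ decisions. A *position* is a transcript that immediately precedes a decision and is possible under some secret. For a position $s$ and an action $a$, let $v_s$ and $q_{s,a}$ be the values before and after the action.

Let $\mathcal B$ be the set of multilinear monomials in $z$ of degree at most four whose variables lie in a single set $S(i)$. Then $|\mathcal B|\le mn^4\le d$.

**Lemma A.2 (Values).**

(a) The initial value is identically $1$. If position $s'$ follows $(s,a)$, then $v_{s'}=q_{s,a}$.

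(b) We have $v_s(z)=\max_aq_{s,a}(z)$ for every $z$, including secrets that contradict the transcript $s$.

(c) All values lie in the span of $\mathcal B$ and have range in $[-H_0,1]$.

(d) Evaluate the final value at the referee's secret. After a dispute it is $0$. After a timeout it lies in $[0,2^{-L}]$. After completion it is a number in $[0,1]$ determined by the transcript.

*Proof.* (a) Announcements do not change the value, and (4) and (5) agree where they meet.

(b) Fix $z$. Idle decisions are immediate. In Claim, the action $w_e=z_e$ preserves the value, while the other action increases the argument of $g$.

In Open, suppose first that $z_e=\beta$. Acceptance preserves the value, and a dispute gives $-\mathrm{pen}(z)\le v_s(z)$. Suppose next that $z_e\ne\beta$. A dispute preserves the value, and acceptance gives at most $1-(\mathrm{pen}(z)+1)\le v_s(z)$.

In Renew, the action $w'_e=z_e$ preserves $(X,Y)$. The other action yields $(X+1,Y+1)$ or $(X-1,Y+1)$. In the first case both factors decrease. In the second case $X-1\ge u\ge n>Y$, so log-convexity gives
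$$\frac{g(Y+1)}{g(Y)}\le\frac{g(X)}{g(X-1)}.$$
Thus the product does not increase.

(c) Every value has the form $F-\mathrm{pen}$. Here $F$ has range in $[0,1]$ and is a polynomial of degree at most four in the pending bits. The function $\mathrm{pen}$ is affine with range in $[0,H_0]$. Now use Lemma A.1(b) and the fact that $\mathcal B$ contains all monomials of degree at most one.

(d) Announcements are truthful, so $\mathrm{pen}(z^*)=0$ and the indicator in a dispute vanishes. Each renewal multiplies $c$ by at most $g(n)=5/8$, and $(5/8)^T\le2^{-L}$. At completion no bits are pending, so the value is $c\,g(u)$. ∎

### A.2 The Hard MDP Instances

An instance is specified by $R$ secrets $z^1,\dots,z^R$. Game $j$ occupies layers $(j-1)H_0+1,\dots,jH_0$. Its states are copies of the positions, and they give no reward. The initial state is the start of game 1.

There are also three absorbing chains, with payoffs $0$, $H_0$ and $H_0+1$. The chain with payoff $y$ gives reward $1$ in each of the last $y$ layers. These layers come after all the games, since $RH_0+H_0+1\le H$.

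Within game $j$, transitions follow the referee who holds $z^j$. At a position inconsistent with $z^j$, which is unreachable, they follow the referee who holds the lexicographically first consistent secret.

At the last decision of game $j$, put $q=q_{s,a}(z^j)$. There are three outcomes.

- With probability $\max(q,0)$, the learner *passes*. It moves to the start of game $j+1$, or to the chain with payoff $H_0+1$ if $j=R$.
- With probability $\max(-q,0)/H_0$, it enters the chain with payoff $0$.
- Otherwise, it enters the chain with payoff $H_0$.

Define $f_z(s,a)=H_0+q_{s,a}(z)$ at game states. At chain states, let $f_z(s,a)$ be the remaining reward. By Lemma A.2(c), we can expand
$$f_z(s,a)=\sum_{\chi\in\mathcal B}c_\chi(s,a)\chi(z).$$
Padding with zeros to dimension $d$, set
$$\phi(s,a)=H^{-1}(c_\chi(s,a))_{\chi},\qquad\theta_z=H(\chi(z))_{\chi},\qquad\Theta=\{\theta_z:z\in\{\pm1\}^{mb}\}.$$
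These objects do not depend on the instance.

**Proof of Theorem 3.1, part 1.** We have $\phi^\top\theta_z=f_z\in[0,H]$, $\|\theta_z\|\le H\sqrt d$ and $|\Theta|\le2^{mb}\le2^d$. Parseval's identity gives $\|\phi\|\le1$.

By Lemma A.2(b), $M_s(\theta_z)=H_0+v_s(z)$ at game states. At chain states it is constant in $z$. Expanding it in $\mathcal B$ in the same way defines $\psi$, with $\|\psi\|\le1$.

Consider a layer that is not the last of a game. There the backup of $f_z$ is $f_z$ itself, by Lemma A.2(a,b).

Now consider the last layer of game $j$. For every $z$, the three outcomes have values $M_{s'}(\theta_z)$ equal to $H_0+1$, $0$ and $H_0$, respectively. Their expectation is $H_0+q_{s,a}(z^j)$, for either sign of $q$. On chain states all the functions $f_z$ coincide and satisfy the Bellman equation. So the backup of $f_z$ on this layer is $f_{z^j}$, and Assumption A holds. ∎

This calculation also shows that $Q^*=f_{z^j}$ on the layers of game $j$. In particular, $J^*=H_0+1$. By Lemma A.2(d), the chain with payoff $0$ is never reached. An episode therefore has return $J^*$ if it passes all $R$ games, and return $J^*-1$ otherwise.

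### A.3 Progress per Deployment

**Proof of Theorem 3.1, part 2.** Draw the secrets independently and uniformly. Give key $i$ of game $j$ the global number $(j-1)m+i$. Treat one episode of the output policy as deployment $K+1$. The total number of episodes is $E=KN+1\le2^L/16$.

A test in deployment $k$ is *blind* if its key has number greater than $(k-1)D$. A *lucky event* is either a blind test answered "right" or a pass after a timeout.

**Claim 1.** An episode of deployment $k$ with no lucky event opens only keys with numbers at most $kD$.

*Proof.* Such an episode can pass a game only by completion, which opens the last key of that game. A key above $(k-1)D$ can be opened only after a failed test, and hence only when $i=p+1$. Its global predecessor, if it has one, has then been opened in the same episode.

So the opened keys above $(k-1)D$ form an interval starting at $(k-1)D+1$. Each game contributes at most $D/2<m$ keys to this interval. The interval thus contains no entire game, meets at most two games, and has length at most $D$. ∎

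**Claim 2.** The probability that any lucky event occurs is at most $1/8$.

*Proof.* Consider a blind test in an episode of deployment $k$. Let $\mathcal H$ consist of the algorithm's random seed, all earlier deployments, and this episode up to just before the answer. The other episodes of deployment $k$ are not included.

Suppose that $\mathcal H$ contains no lucky event. By Claim 1, the tested key was not opened in an earlier deployment. By Lemma A.1(a), it has not been opened in this episode. All its earlier tests in $\mathcal H$ were blind and were answered "wrong".

Fix all other keys, and view the likelihood of $\mathcal H$ as a function of the tested key. Action probabilities do not depend on this key. By Lemma A.2(d), neither do the transitions after disputes and completions. Two kinds of factor remain.

- Each earlier test of the key excludes one value. There are at most $EH$ tests in all, because each test is followed by a decision.
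- Each timeout contributes a probability of not passing, which lies in $[1-2^{-L},1]$. Each episode in $\mathcal H$ has at most one timeout, so the product of these factors lies in $[\frac12,1]$.

Since $EH\le2^b/512$, the conditional probability that the current claim is right is at most
$$\frac2{2^b-EH}\le4\cdot2^{-b}.$$

If a lucky event occurs, take the earliest deployment that contains one, and the first lucky event in one of its episodes. If that event is a test, the bound above applies to it. If it is a pass, it follows the episode's first timeout and has conditional probability at most $2^{-L}$. A union bound gives a total probability of at most
$$4EH\,2^{-b}+E\,2^{-L}\le\tfrac1{128}+\tfrac1{16}<\tfrac18.\qquad∎$$

By (3), $Rm/D\ge dH/(2^{13}L^{17})\ge2$. The assumption on $K$ therefore gives $(K+1)D<Rm$. By the two claims, with probability at least $7/8$ there is no lucky event and key $Rm$ is never opened. In that case all $E$ episodes have return $J^*-1$.

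By averaging, the same probability bound holds for some fixed secrets. For that instance, $1-(J^*-J(\hat\pi))$ is the probability that an episode of $\hat\pi$ passes all the games. It is nonnegative and has mean at most $1/8$. Markov's inequality gives $\Pr[J^*-J(\hat\pi)\le\frac12]\le\frac14$. ∎

**Remark A.3.** Consider the realizable subclass whose hypotheses use a single $z$ throughout each game. Its Bellman residuals vanish except on the last layers of games. There they are linear and do not depend on the action, because the last decision is idle. So this subclass has Bellman rank at most $d$ in the original sense of Jiang et al. (2017) as well.

## Appendix B. Bounded Parameter Sets with Deterministic Policies

**Proof of Proposition 4.1.** For $\boldsymbol\theta\in\Theta^H$, define the average Bellman error
$$\mathcal E_h(\boldsymbol\theta,\pi)=\mathbb E_\pi[\phi(s_h,a_h)^\top\theta_h-r(s_h,a_h)-M_{s_{h+1}}(\theta_{h+1})].$$
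By Assumption A it equals $x_h(\pi)^\top e_h(\boldsymbol\theta)$, where $x_h(\pi)=\mathbb E_\pi\phi(s_h,a_h)$ and $\|e_h(\boldsymbol\theta)\|\le2H\sqrt d$.

Put $\alpha=\epsilon/(4H)$ and $\lambda=\alpha^2/(8H^2d)$. Let $K$ be the least positive integer with $2^K>(1+K/\lambda)^{dH}$, so that $K=O(dH\log(2dH/\epsilon))$. Put $\zeta=\alpha/\sqrt{8K}$. Apply Hoeffding's inequality over a net of $\Theta^2$, with $N=\tilde O(dH^2/\zeta^2)$. With probability $1-\delta$, every deployment estimates all the errors under its own policy to within $\zeta$.

In round $k$, call a sequence eligible if its estimated errors on all earlier deployments are at most $\zeta$ in absolute value. Choose an eligible $\boldsymbol\theta^k$ that maximizes $M_{s_1}(\theta_1)$, and deploy its greedy policy $\pi^k$. Stop and return $\pi^k$ if the estimated errors of $\boldsymbol\theta^k$ on this deployment are all at most $2\alpha$ in absolute value.

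The sequence representing $Q^*$ is always eligible. On stopping, telescoping therefore gives
$$J^*-J(\pi^k)\le\sum_h\mathcal E_h(\boldsymbol\theta^k,\pi^k)\le3H\alpha\le\epsilon.$$

If we do not stop, then $|x_h(\pi^k)^\top e_h(\boldsymbol\theta^k)|\ge\alpha$ for some $h$. Let $A_h=\lambda I+\sum_{j<k}x_h(\pi^j)x_h(\pi^j)^\top$. Eligibility gives
$$\|e_h(\boldsymbol\theta^k)\|_{A_h}^2\le4\lambda H^2d+4K\zeta^2=\alpha^2.$$
Thus $\|x_h(\pi^k)\|_{A_h^{-1}}\ge1$, and $\prod_h\det A_h$ at least doubles in this round. Over $K$ rounds the product grows by a factor of at most $(1+K/\lambda)^{dH}<2^K$. So the algorithm stops within $K$ rounds. ∎

## Appendix C. Linear Bellman Completeness with Arbitrary Policies

### C.1 Normalization and Parameters

For $\Theta=\mathbb R^d$, Assumption A is preserved by an invertible linear change of features on each layer. Apply John's theorem to the convex hull of $\{\pm\phi(s,a)\}$ on each layer, within its span. We may then assume that $\|\phi\|\le1$, and that every linear function $f$ has a coefficient vector of norm at most $\sqrt d\,\|f\|_\infty$. Algorithm 1 is run in these coordinates.

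Let $\mathcal U_h$ be the span of the functions $s\mapsto M_s(v)$ on $\mathcal S_h$, for $v\in\mathbb R^d$. Taking $\theta=0$ in Assumption A shows that $r$ is linear. Hence, for $h\ge2$ and $u\in\mathcal U_h$, the function $(Pu)(s,a)=\mathbb E[u(s')\mid s,a]$ is linear on layer $h-1$. Since $\mathcal U_h$ is finite-dimensional, it is closed under integration.

Set $W=H\sqrt d$ and $\tau=\epsilon/(6dH)$. Let $\mathcal N$ be a $\tau$-net of the ball of radius $W$, contained in that ball, with $|\mathcal N|\le(3W/\tau)^d$.

For $\lambda\in(0,1)$, let $i_{\max}$ be the least positive integer $i$ such that
$$2^i>\big(3+24i/(\lambda\tau^2)\big)^d.$$
Then $i_{\max}=O(d\log(d/(\lambda\tau)))$. Put
$$U=2+W\ln(1/\lambda),\qquad\zeta=\tau/\sqrt{2d\,i_{\max}}.$$
Both $U$ and $1/\zeta$ grow at most logarithmically in $1/\lambda$. We can therefore fix $\lambda$, inverse polynomial in $d,H,1/\epsilon$, such that
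$$4H^2WU\sqrt{\lambda d}\le\zeta/2.\tag{6}$$

### C.2 Properties of Smoothing

**Lemma C.1.** Let $s\in\mathcal S_h$, $\Lambda=\Lambda_h\succeq\lambda I$ and $\|\theta\|\le W$.

(a) As functions of $s$, the entries of $\bar\phi_s(\theta)$ and $Y_s(\theta)$ belong to $\mathcal U_h$.

(b) $\|\bar\phi_s(\theta)-\bar\phi_s(0)\|_{\Lambda^{-1}}\le W$.

(c) Every entry of $Y_s(\theta)$ has absolute value at most $U$.

(d) $M_s(\theta)-\theta^\top\bar\phi_s(\theta)\le\operatorname{tr}Y_s(\theta)$.

*Proof.* The function $M_s$ is piecewise linear and $1$-Lipschitz, and its gradient is $\phi_s$ almost everywhere. Put $G_s(v)=M_s(\theta+v)-M_s(v)$, so that $|G_s|\le W$. Let $Y_s^\sigma$ be the expression defining $Y_s(\theta)$ with $\sigma$ held fixed. Gaussian integration by parts gives
$$\Lambda^{-1/2}\bar\phi_s(\theta)=\mathbb E[\gamma\,M_s(\theta+\xi)],\qquad 
Y_s^\sigma=-\sigma^{-1}\,\mathbb E[(\gamma\gamma^\top-I)\,G_s(\sigma\xi)].\tag{7}$$
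This proves (a).

The first identity in (7) gives $\Lambda^{-1/2}(\bar\phi_s(\theta)-\bar\phi_s(0))=\mathbb E[\gamma G_s(\xi)]$. The inner product of this vector with any unit vector is at most $W$. This proves (b).

Each entry of $Y_s^\sigma$ is at most $2W/\sigma$ in absolute value by (7), and at most $2/\sqrt\lambda$ by the definition. Integrating the latter bound over $(0,\sqrt\lambda)$ and the former over $(\sqrt\lambda,1)$ proves (c).

For (d), integrate along the segment from $0$ to $\xi$:
$$\operatorname{tr}Y_s(\theta)=-\mathbb E\int_0^1\frac d{d\sigma}G_s(\sigma\xi)\,d\sigma=M_s(\theta)-\mathbb E\,G_s(\xi).$$
Since $M_s(\xi)\ge\xi^\top\phi_s(\theta+\xi)$, we have $G_s(\xi)\le\theta^\top\phi_s(\theta+\xi)$. Taking expectations proves (d). ∎

**Lemma C.2 (Coverage).** Let $t<H$, and suppose that (1) holds on layers $1,\dots,t$. For every linear function $f$ on layer $t$ and every $\boldsymbol\theta\in\mathcal N^t$,
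$$|\mathbb E_{\boldsymbol\theta}f(s_t,a_t)|\le HW\Big(5\tau^{-1}\sqrt{Hi_{\max}}\,\|f\|_{\mu_t}+2\sqrt{\lambda d}\,\|f\|_\infty\Big),$$
where $\|f\|_{\mu_t}^2=\mathbb E_{\mu_t}f(s_t,a_t)^2$.

*Proof.* For $j\le t$, let $f_j(s,a)$ be the expectation of $f(s_t,a_t)$ when we start from $(s,a)$ on layer $j$ and use base rules afterwards. By Lemma C.1(a) and backward induction, $f_j=\phi^\top w_j$ with $\|w_j\|\le\sqrt d\,\|f\|_\infty$.

Replace the base rules by the rules $\theta_j$ one layer at a time, starting from the first. This gives
$$\mathbb E_{\boldsymbol\theta}f=\mathbb E_{\mathbf 0}f+\sum_{j\le t}\mathbb E_{\boldsymbol\theta}\big[(\bar\phi_{s_j}(\theta_j)-\bar\phi_{s_j}(0))^\top w_j\big].$$
By Lemma C.1(b), term $j$ is at most $W\|w_j\|_{\Lambda_j}$ in absolute value.

The mixture $\mu_t$ has at most $Hi_{\max}$ components. They include every probe in $\Pi_j$, continued with base rules. Jensen's inequality therefore gives
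$$\sum_{\pi\in\Pi_j}\mathbb E_\pi f_j(s_j,a_j)^2\le Hi_{\max}\|f\|_{\mu_t}^2.$$
Combining this with (1),
$$\|w_j\|_{\Lambda_j}^2\le3\lambda d\|f\|_\infty^2+24\tau^{-2}Hi_{\max}\|f\|_{\mu_t}^2.$$
The all-base policy is also a component, so $|\mathbb E_{\mathbf 0}f|\le\sqrt{Hi_{\max}}\,\|f\|_{\mu_t}$. Summing the $t+1\le H$ terms proves the lemma. ∎

### C.3 Policy Evaluation

Let $u\in\mathcal U_h$ satisfy $|u|\le U$. We estimate $\mathbb E_{\boldsymbol\theta}u(s_h)$ as follows. Set $\hat V_h=u$. For $t=h-1,\dots,1$:

1. Let $\hat Q_t$ be the least-squares fit of $\hat V_{t+1}(s_{t+1})$ on $(s_t,a_t)$, among linear functions bounded by $U$ on layer $t$. Use the current fold of deployment $t$.
2. Let $\hat V_t(s)$ be the mean of $\hat Q_t(s,a)$ under the smoothed rule $\theta_t$.

The estimate is $\hat V_1(s_1)$.

By Lemma C.1(a), each $\hat V_t$ lies in $\mathcal U_t$, and it is bounded by $U$. Thus the regression function $P\hat V_{t+1}$ belongs to the class being fitted.

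We use the standard bound for least squares over a compact convex class (Cucker and Smale, 2002). Suppose that the class consists of the functions bounded by $U$ in a space of dimension at most $d$, that it contains the regression function, and that the labels are bounded by $U$. Then, with probability $1-\delta'$, the fit from $n\ge2$ independent samples has $L_2$ error at most $U\rho$, where
$$\rho^2=C\,\frac{d\log n+\log(1/\delta')}n$$
and $C$ is an absolute constant.

This bound applies despite the adaptive choices. Everything computed before estimation step $q$, including the deployed policies, depends only on folds with index less than $q$. Conditionally on those folds, the $q$-th folds are independent samples from their respective policies. Within step $q$, the label function for layer $t$ depends only on the folds from deployments later than $t$.

Choose $\delta'$ so that a union bound over all regressions has total failure probability $\delta$. Their number is at most $(Hi_{\max}+1)|\mathcal N|^H(d^2+H)H$, so $\log(1/\delta')=\tilde O(dH)$. From now on, assume that all the regression bounds hold.

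Choose $n$ such that
$$5H^2WU\tau^{-1}\sqrt{Hi_{\max}}\,\rho\le\zeta/2.\tag{8}$$
It suffices to take $n=\tilde O(d^{10}H^{14}/\epsilon^4)$. Hence $N=(Hi_{\max}+1)n=\tilde O(d^{11}H^{15}/\epsilon^4)$.

**Lemma C.3 (Evaluation error).** If (1) holds on all layers before $h$, then every estimate of a quantity $\mathbb E_{\boldsymbol\theta}u(s_h)$ made by the algorithm has error at most $\zeta$.

*Proof.* Telescoping gives
$$\hat V_1(s_1)-\mathbb E_{\boldsymbol\theta}u(s_h)=\sum_{t<h}\mathbb E_{\boldsymbol\theta}\big[(\hat Q_t-P\hat V_{t+1})(s_t,a_t)\big].$$
Each function in the sum is linear, is bounded by $2U$, and has $\mu_t$-norm at most $U\rho$. Apply Lemma C.2, then (6) and (8). ∎

Step 2 of Algorithm 1 applies this estimator to each entry of $Y_s(\theta_h)$, which Lemma C.1(a,c) permits. The final step applies it, for each $h$, to the mean reward of the rule $\theta_h$ at $s$. That function lies in $\mathcal U_h$ because $r$ is linear.

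### C.4 Proof of Theorem 4.2

**Step 1: The induction condition.** Assume Condition 4.3 on the layers before $h$. The matrix $\Lambda_h$ only increases, so $\Lambda_h\succeq\lambda I$ throughout.

Consider one update from $\Lambda$ to $\Lambda'$. Let $\hat y$ be the chosen column, $j$ its index, $y$ the true column and $\pi$ the probe. Lemma C.3 gives $\|\hat y-y\|^2\le d\zeta^2$.

Put $\Gamma_\pi=\mathbb E_\pi[\phi(s_h,a_h)\phi(s_h,a_h)^\top]$. For every $w$, the Cauchy–Schwarz inequality gives
$$(y^\top\Lambda^{1/2}w)^2=\Big(\mathbb E\big[\gamma_j\,w^\top(\phi_{s_h}(\sigma\xi)-\phi_{s_h}(\theta_h+\sigma\xi))\big]\Big)^2\le4\,w^\top\Gamma_\pi w,$$
where $s_h$ is drawn under $\boldsymbol\theta$. Since $\|\hat y\|\ge\tau$, it follows that
$$w^\top\Lambda'w\le w^\top\Lambda w+\tau^{-2}\big(8\,w^\top\Gamma_\pi w+2d\zeta^2\,w^\top\Lambda w\big).$$
By the choice of $\zeta$, this says that
$$\Lambda'\preceq(1+1/i_{\max})\Lambda+8\tau^{-2}\Gamma_\pi.$$
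There are at most $i_{\max}$ updates, and $(1+1/i_{\max})^{i_{\max}}<3$. So (1) holds after every update.

Each update exactly doubles the determinant. After $i$ updates, (1) gives
$$2^i\lambda^d\le(3\lambda+24i/\tau^2)^d,$$
which is impossible for $i=i_{\max}$. The loop therefore exits through its test. At that point every true diagonal entry is at most $\tau+\zeta\le2\tau$, which proves (2).

**Step 2: A near-optimal smoothed policy.** On layer $h$, write $Q^*=\phi^\top\theta_h^*$ with $\|\theta_h^*\|\le W$. Choose $\theta_h\in\mathcal N$ within distance $\tau$ of $\theta_h^*$. The performance difference identity, Lemma C.1(d) and (2) give
$$\begin{aligned}
J^*-J(\boldsymbol\theta)&=\sum_h\mathbb E_{\boldsymbol\theta}\big[M_{s_h}(\theta_h^*)-\theta_h^{*\top}\bar\phi_{s_h}(\theta_h)\big]\\
&\le\sum_h\big(2\tau+\mathbb E_{\boldsymbol\theta}\operatorname{tr}Y_{s_h}(\theta_h)\big)\le4dH\tau.
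\end{aligned}$$

**Step 3: Selection.** By Lemma C.3, each estimated return has error at most $H\zeta$. The returned policy is therefore suboptimal by at most $4dH\tau+2H\zeta\le6dH\tau=\epsilon$. The only deployments are $\mu_1,\dots,\mu_{H-1}$. ∎
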